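\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{{\cal M}}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\good}{{\sf good}}
\newcommand{\safe}{{\sf safe}}
\newcommand{\trap}{{\sf trap}}
\newcommand{\Proof}{\par\medskip\noindent{\bf Proof:} }
\newcommand{\QED}{\hspace*{\fill}$\Box$\par\medskip}

\title{\Large\sc The Price of Monotone Discounting\\
for Self-Optimizing Bayes Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter (2002) showed that a summable discount with
$\gamma_{k+1}/\gamma_k\to1$ makes a single Bayes-optimal policy
self-optimizing in any countable class of ergodic Markov decision
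processes. We ask what this policy actually earns. Call such a discount
{\em sound} if the realized average reward converges in probability to
the optimal gain in all these classes. Call it {\em efficient} if, in every
finite class of bandits with unique best arms, the undiscounted Bayes
regret after $n$ cycles is within $o(\ln n)$ of the optimum for known
lifetime $n$. We prove that no nonincreasing discount has both
properties. A nonincreasing discount is sound exactly when its horizon
grows at most linearly, and then its regret exceeds the optimum by an
arbitrarily large factor on suitable classes of two bandits. For
$\gamma_k=k^{-\beta}$, $\beta>1$, the asymptotic factor is at least
$1+\beta$ in {\em every} such finite class whose optimal regret is of
order $\ln n$, with equality for two arms with positive outcome
probabilities. For these discounts there is also a class with logarithmic
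regret in which regret at most $1$ is attainable. Monotonicity cannot be
dropped: the discount $1/k^2$ with sparse dips is both sound and efficient.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Two Bayes policies:}
Hutter \cite{Hut02} derives two kinds of policy from a mixture $\xi$ over
a class $\M$ of environments. The policy $p^\xi_n$ maximizes the expected
reward in a known lifetime $n$. It inherits any uniform regret bound of
any other policy, up to the inverse prior weight of the true environment
\cite[Thm.~4]{Hut02}, but it changes with $n$. The policy $p^\xi$
maximizes the expectation of $\sum_k\gamma_kr_k$ and needs no lifetime.
If $\gamma$ is summable and $\gamma_{k+1}/\gamma_k\to1$, its discounted
future value tends to the optimum in every countable class of ergodic
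Markov decision processes ({\sc mdp}s) \cite[Cor.~1]{Hut02}. The example
given there is $\gamma_k=1/k^2$, and bandits are named as an application.
The behavior of the realized reward sum is left as a question.

\paragraph{Two demands on a discount:}
One would like to strengthen the corollary in two ways. The realized
average reward of $p^\xi$ should converge to the optimum
({\em soundness}). Also, at least for finite classes of bandits with unique
best arms, the Bayes regret $R(n)$ of $p^\xi$ should match the Bayes
regret $B(n)$ of $p^\xi_n$ up to $o(\ln n)$ ({\em efficiency}). The
discount is the only free choice, so both are demands on $\gamma$.

\paragraph{Main new results:}
All discounts below satisfy Hutter's two conditions. Put
$h_k=\gamma_k^{-1}\sum_{t\ge k}\gamma_t$.
\begin{enumerate}\itemsep=0ex
\item A nonincreasing discount is sound if and only if $h_k=O(k)$.
Otherwise the average reward can return infinitely often to an arbitrarily
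low level in a deterministic {\sc mdp} with optimal gain $1$
(Theorem~\ref{thSound}).
\item For a sound nonincreasing discount, $\liminf R(n)/B(n)$ is unbounded
over classes of two three-armed bandits. For power discounts one can even
have $B(n)\le1$ and $R(n)=\Theta(\ln n)$ (Theorem~\ref{thRent}).
\item For $\gamma_k=k^{-\beta}$, every finite bandit class with $B(n)$ of
order $\ln n$ has $\liminf R(n)/B(n)\ge1+\beta$, whatever the prior
(Theorem~\ref{thLower}). For two arms with positive outcome probabilities
the ratio converges to $1+\beta$ (Theorem~\ref{thExact}). Thus $1/k^2$
triples the regret in these classes.
\item There is an explicit non-monotone discount that is sound and
efficient (Theorem~\ref{thDips}).
\end{enumerate}
The regret bounds have a common cause. Under a falling discount an
experiment is cheaper tomorrow than today. The agent therefore postpones
it, and meanwhile pays for acting on poor information. Dips in the
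discount give the agent a reason to experiment early.

\paragraph{Earlier work:}
Hutter \cite{Hut06} proved that for monotone $\gamma$ with $h_k=O(k)$,
convergence of the discounted values of a reward sequence implies
convergence of its averages. He also showed that this implication can
fail for longer horizons. Leike et al.\ \cite{LLOH16} used his argument
to obtain sublinear regret under sublinear horizons. The positive half of
Theorem~\ref{thSound} is an adaptation of the same argument. The new half
is that the Bayes policy itself fails beyond this threshold. The
failures found in \cite{Ors13,LH15} concern universal classes, whereas
ours occur in ergodic {\sc mdp}s and finite bandit classes.

Sharp logarithmic regret bounds for bandits go back to Lai and Robbins
\cite{LR85}. For finite and structured classes they are attained by
specially designed rules \cite{ATA89,GL97}. Berry and Fristedt \cite{BF85}
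study Bayesian bandits with general discounts and show that without
their regularity condition it can be optimal to defer an experiment. We
quantify the regret caused by such deferral. Finally, \cite{LLOH16} warn
that an oscillating discount allows costly actions in cycles of low
weight. Theorem~\ref{thDips} turns this effect to advantage.

\paragraph{Contents:}
Section~\ref{secSetup} fixes the model. Section~\ref{secSound}
characterizes the sound monotone discounts, and Section~\ref{secRent}
shows that none of them is efficient. Section~\ref{secLower} proves the
lower bound for all finite bandit classes, and Section~\ref{secExact}
shows that it is exact for two arms. Section~\ref{secDips} constructs the
sound and efficient discount. Section~\ref{secConc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bayes Policies with General Discounts}\label{secSetup}
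%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{The agent:}
In cycle $k$ the agent chooses $y_k\in\Y$, perceives $x_k\in\X$ and
receives $r_k=r(x_k)\in[0,1]$. The sets $\X$ and $\Y$ are finite, and
$yx_{<k}$ denotes the history before cycle $k$. The class $\M$ is
countable, with prior weights $w_\nu>0$. We write $\E_\nu$ for expectation
in environment $\nu$, and $\E$ when $\nu$ is first drawn from $w$. The
posterior weights given $yx_{<k}$ are $w_k^\nu$.

\paragraph{Discounts:}
A {\em discount} is a positive sequence $\gamma$ with
$\Gamma_k:=\sum_{t\ge k}\gamma_t<\infty$ and $\gamma_{k+1}/\gamma_k\to1$.
Its {\em horizon} $h_k:=\Gamma_k/\gamma_k$, called quasi-horizon in
\cite{Hut06}, then tends to infinity. {\em Monotone} means nonincreasing.
For monotone $\gamma$ and bounded $a_t$ we often sum by parts:
\begin{equation}\label{abel}
 \sum_{t\ge k}\gamma_ta_t=\sum_{t\ge k}(\gamma_t-\gamma_{t+1})(a_k+\dots+a_t).
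\end{equation}
The Bayes policy $p^\xi$ is any deterministic maximizer of
$\E\sum_k\gamma_kr_k$. All results hold for every choice of maximizer.
We use only the following property of $p^\xi$. After a history that it
reaches with positive probability, no other continuation, randomized or
not, has a larger expected discounted reward.

\paragraph{Ergodic {\sc mdp}s:}
In an {\sc mdp}, $x_k$ is drawn from $\nu(\cdot|x_{k-1},y_k)$, starting
from a given $x_0$. As in \cite{Hut02}, {\em ergodic} means that some
policy visits all states infinitely often with probability one. Such an
{\sc mdp} is communicating, so it has an optimal gain $g_\nu$ and a bias
function $b_\nu$ \cite{Put94} with
\[
 \Delta_\nu(x,y):=g_\nu+b_\nu(x)-\sum_{x'}\nu(x'|x,y)\,[r(x')+b_\nu(x')]\;\ge\;0 .
\]
Hence, under any policy,
\begin{equation}\label{poisson}
 g_\nu-r_t=\Delta_\nu(x_{t-1},y_t)+b_\nu(x_t)-b_\nu(x_{t-1})+\zeta_t ,
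\end{equation}
where the $\zeta_t$ are bounded martingale differences under $\nu$.

\paragraph{Bandits:}
In a bandit, $x_k$ is drawn from $\nu(\cdot|y_k)$, and actions are called
arms. We regard the successive outcomes of each arm as drawn in advance.
A {\em finite bandit class} is a finite set of bandits, each with a unique
best arm. The gap $\Delta_\nu(y)$ is the mean reward of the best arm minus
that of arm $y$. For the policy $p^\xi$ put
\[
 R_\nu(n):=\sum_{k\le n}\E_\nu\Delta_\nu(y_k),\qquad
 \ell_k:=\E\Delta_\nu(y_k),\qquad
 R(n):=\sum_{k\le n}\ell_k=\sum_\nu w_\nu R_\nu(n).
\]
Thus $p^\xi$ minimizes $\sum_k\gamma_k\ell_k$. Let $B(n)$ be the least
Bayes regret of any policy in $n$ cycles. It is attained by $p_n^\xi$.
The letter $K$ denotes constants that depend only on the class, the prior
and the discount, and may change from line to line. The policy {\sc ucb1}
\cite{ACF02} has regret at most $K\ln(n+1)$ for all $n$ and all
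$\nu\in\M$, so $B(n)=O(\ln n)$.

\begin{definition}[Sound and efficient discounts]
A discount is {\em sound} if $\frac1n\sum_{k\le n}r_k\to g_\mu$ in
$\mu$-probability under $p^\xi$, for every countable class $\M$ of ergodic
{\sc mdp}s, every prior and every $\mu\in\M$. It is {\em efficient} if
$R(n)=B(n)+o(\ln n)$ for every finite bandit class and every prior.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the Realized Reward}\label{secSound}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We state the sufficient condition so that it also covers the
non-monotone discount of Section~\ref{secDips}.

\begin{lemma}[Linear horizons suffice]\label{lemSound}
Let $\gamma$ be a monotone discount with $h_k=O(k)$. Then every discount
$\gamma'$ with $\sum_{t\ge k}|\gamma'_t-\gamma_t|=o(\Gamma_k)$ is sound.
\end{lemma}

\Proof Let $p$ be the Bayes policy for $\gamma'$. For a policy $\pi$ put
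\[
 U_\nu^\pi(k):=\Gamma_k^{-1}\,\E_\nu^\pi\sum_{t\ge k}\gamma_t(g_\nu-r_t)\in[-1,1].
\]
By (\ref{abel}) and (\ref{poisson}), replacing $g_\nu-r_t$ by
$\Delta_\nu(x_{t-1},y_t)\ge0$ changes this by at most
$(\max b_\nu-\min b_\nu)/h_k$, which tends to zero.

Some policy has expected regret $o(n)$ in every ergodic {\sc mdp} from
every initial state. An example is {\sc ucrl2} \cite{JOA10}, restarted on
blocks of length $2^i$ with confidence parameter $2^{-i}$. Let $\pi_k$
follow $p$ before cycle $k$ and then start this policy afresh. Its regret
in the next $i$ cycles is at most $\eps i+K_{\nu,\eps}$ for each $\eps>0$.
So (\ref{abel}) gives $U_\nu^{\pi_k}(k)\le\eps+K_{\nu,\eps}/h_k$, and
$U_\nu^{\pi_k}(k)\to0$. Optimality of $p$ for $\gamma'$ and dominated
convergence give
\[
 \sum_\nu w_\nu U_\nu^p(k)\le\sum_\nu w_\nu U_\nu^{\pi_k}(k)+o(1)=o(1).
\]
The negative parts of the $U^p_\nu(k)$ are bounded by $1$ and tend to zero,
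so $U_\mu^p(k)\to0$. With $d_t:=\E_\mu\Delta_\mu(x_{t-1},y_t)$ we get
$u_k:=\Gamma_k^{-1}\sum_{t\ge k}\gamma_td_t\to0$.

The remaining step is that of \cite[Thm.~17]{Hut06}. Since
$d_t=h_tu_t-(h_t-1)u_{t+1}$,
\[
 \sum_{t\le n}d_t\le h_1u_1+\sum_{t=2}^n(h_t-h_{t-1}+1)\,u_t .
\]
Here $h_t-h_{t-1}+1=\Gamma_t(1/\gamma_t-1/\gamma_{t-1})\ge0$, and all the
coefficients add up to $h_n+n-1=O(n)$. Hence $\sum_{t\le n}d_t=o(n)$. By
(\ref{poisson}), the average reward tends to $g_\mu$ in $L^1$. \QED

\begin{theorem}[Sound monotone discounts]\label{thSound}
A monotone discount is sound if and only if $h_k=O(k)$. If
$\sup_kh_k/k=\infty$, then for every $c\in(0,1)$ there are a countable
class of ergodic {\sc mdp}s with three states and three actions, a prior,
and a deterministic member $\mu$ with $g_\mu=1$ and $w_\mu=1-c$, in which
$p^\xi$ earns
\[
 \liminf_{n\to\infty}\frac1n\sum_{k\le n}r_k\le c .
\]
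\end{theorem}

For example, $1/k^2$ is sound and $1/(k\ln^2(k+1))$ is not. An agent whose
horizon is much longer than its age will spend most of its life so far on
ruling out an unlikely danger.

\Proof Sufficiency is Lemma~\ref{lemSound} with $\gamma'=\gamma$. Now let
$\sup_kh_k/k=\infty$.

{\em The class.} The states $\good,\safe,\trap$ have rewards $1,c,0$, and
$x_0=\safe$. In the {\sc mdp} $\nu(\alpha,\sigma,\delta)$ the actions have
the following effects outside $\trap$.
\begin{itemize}\itemsep=0ex
\item {\em Work} leads to $\trap$ with probability $\alpha$, and otherwise
to $\good$.
\item {\em Probe} leads to $\good$ with probability $\sigma$, which we call
a {\em warning}, and otherwise to $\safe$.
\item {\em Jump} leads to $\trap$.
\end{itemize}
In $\trap$, every action leads to $\safe$ with probability $\delta$ and
otherwise stays in $\trap$. Let $\mu=\nu(0,0,1)$. For $j\ge1$ let
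$\nu_j=\nu(1/k_j,\sigma_j,\delta_j)$ with $\sigma_j=1/(jk_j)$. The weights
$w_j$ of the $\nu_j$ are proportional to $1/j!$ and add up to $c$. Choose
integers $2\le k_1<k_2<\dots$ and then $\delta_j\in(0,1)$ such that
\begin{equation}\label{choice}
 \frac{j^2k_j}{h_{k_j}}\le\frac{w_j}j,\qquad
 (1-\sigma_{j-1})^{k_j-1}\le\frac{w_j}j\ \ (j\ge2),\qquad
 \sum_{t\ge k_j}\gamma_t\min\{1,t\delta_j\}\le\frac{\Gamma_{k_j}}j .
\end{equation}
All these {\sc mdp}s are ergodic. In $\mu$ the policy $p^\xi$ produces a
single trajectory.

{\em The trajectory contains no jump.} Suppose that the first jump occurs
in cycle $t$. The agent could instead work from cycle $t$ on until it
enters $\trap$, and then continue as $p^\xi$ does after the jump. In each
$\nu_j$ the shortfall $1-r$ is zero while it works. From the entry into
$\trap$ on, the shortfalls have the same law as before, apart from an
independent delay. As $\gamma$ is monotone, the expected discounted
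shortfall does not increase. In $\mu$ it falls from at least $\gamma_t$ to
zero. This contradicts optimality.

{\em The posterior.} Fix a large $j$ and put $k=k_j$. Let $v_i$ be $w_i$
times the likelihood under $\nu_i$ of the first $k-1$ cycles of the
trajectory. Together with $w_\mu$, these are the posterior weights up to
normalization. Each cycle has likelihood between $1-1/k_i$ and
$1-\sigma_i$. By (\ref{choice}) and $\sum_{i>j}w_i=o(w_j)$,
\[
 v_j\ge w_j/3,\qquad \sum_{i\ne j}v_i=o(w_j).
\]
Below, {\em value} means expected discounted reward from cycle $k$ on,
divided by $\Gamma_k$.

{\em A cautious continuation.} Let $\pi$ probe $j^2k$ times. Afterwards it
probes forever if there was a warning, and works forever otherwise. Its
value is at least $1-j^2k/h_k\ge1-w_j/j$ in $\mu$, and at least
$c(1-\exp(-j))$ in $\nu_j$.

{\em The Bayes policy is cautious too.} Suppose that the trajectory
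contains at least $k$ work actions in the cycles $k,\dots,(j+1)k-1$. To run
$p^\xi$ in $\nu_j$, toss in advance one coin for each of these $jk$ planned
actions, deciding whether it yields a warning or a fall into $\trap$. With
probability at least
\[
 (1-\sigma_j)^{jk}\,\big(1-(1-1/k)^k\big)\ge\tfrac14\cdot\tfrac12
\]
no probe coin fires and some work coin does. The agent then enters $\trap$
before cycle $(j+1)k$.

By (\ref{choice}), making $\trap$ absorbing changes the value by at most
$1/j$. After this change, the expected number of work actions taken outside
$\trap$ is at most $k$. Only these actions and the warnings give a reward
above $c$. So the value of $p^\xi$ in $\nu_j$ is at most
\[
 c-\frac c8\,\frac{\Gamma_{(j+1)k}}{\Gamma_k}+\sigma_j+\frac k{h_k}+\frac1j
 =\frac{7c}8+o(1),
\]
where we used $\Gamma_{(j+1)k}/\Gamma_k\ge1-jk/h_k$. Switching to $\pi$
therefore raises the weighted value by at least
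$(w_j/3)(c/8-o(1))-o(w_j)$. For large $j$ this is positive, which
contradicts optimality.

Hence, for all large $j$, fewer than $2k_j$ of the first $(j+1)k_j-1$
actions are work actions. All the others give reward $c$. \QED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sound Monotone Discounts are not Efficient}\label{secRent}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now offer the agent two experiments. One is cheap and tells little.
The other costs more but gives far more information per unit of cost.

\begin{theorem}[No constant factor]\label{thRent}
Let $\gamma$ be a monotone discount with $h_k\le Hk$ for all $k$.
\begin{itemize}\itemsep=0ex
\item[$i)$] For every $Q>0$ there is a class of two three-armed bandits
with equal weights in which $\liminf R(n)/\ln n>0$ and
$\liminf R(n)/B(n)\ge Q$.
\item[$ii)$] If also $\gamma_k\le D\gamma_{2k}$ for some $D$ and all $k$,
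there is such a class in which $R(n)=\Theta(\ln n)$, although a single
policy has regret at most $1$ for all $n$ in both environments.
\end{itemize}
\end{theorem}

Part $(ii)$ covers $\gamma_k=k^{-\beta}$ for all $\beta>1$. It shows that
$p^\xi$, unlike $p_n^\xi$, does not inherit cumulative regret bounds up to
a factor depending on the prior.

\Proof Fix an integer $i\ge2$, put $\eta=1/(4i)$, and let
$1\le d\le\infty$. The class is $\{\mu,\nu\}$, and only $\mu$ ever emits a
{\em signal}.
\begin{itemize}\itemsep=0ex
\item Arm 1 always pays $1-3\eta$.
\item Arm 2 pays $1-4\eta$, except that in $\mu$, with probability $1/2$,
it signals and pays $1$.
\item Arm 3 pays $0$. In $\mu$ it signals with probability $1-2^{-d}$.
\end{itemize}
Arm 1 is best in $\nu$ and arm 2 is best in $\mu$. We have
$\Delta_\mu(1)=\Delta_\nu(2)=\eta$, and both gaps of arm 3 lie in
$[\frac12,1]$. After a signal, $p^\xi$ plays arm 2 forever.

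Let $y_1,y_2,\dots$ be its actions in the absence of signals, and let
$n_2,n_3$ count the uses of arms 2 and 3 among $y_1,\dots,y_n$. Let $z_t$
be the $\mu$-probability of no signal before cycle $t$. Then
\begin{equation}\label{rent1}
 2\ell_t=\Delta_\nu(y_t)+z_t\Delta_\mu(y_t)\ge\eta z_t .
\end{equation}
From cycle $t$ on, the agent could play arm 2 for $i$ cycles, and
afterwards arm 1 unless it has seen a signal. Therefore
\[
 2\sum_{k\ge t}\gamma_k\ell_k\le\gamma_t/4+2^{-i}\eta z_t\Gamma_t .
\]
If $y_t=3$, the left side is at least $\gamma_t/2$. Hence
\begin{equation}\label{rent2}
 y_t=3\quad\Longrightarrow\quad \eta\,t\,z_t\ge\frac{2^i}{4H}
 \quad\mbox{and}\quad z_{t+1}\le\frac{z_t}2 .
\end{equation}
Since $\sum_{t\le n}z_t=\sum_{t\le n}t(z_t-z_{t+1})+nz_{n+1}$, relations
(\ref{rent1}) and (\ref{rent2}) give
\begin{equation}\label{rent3}
 2R(n)\ge\eta n_2,\qquad 2R(n)\ge\frac{2^i}{8H}\,n_3,\qquad
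 2R(n)\ge\eta nz_{n+1}.
\end{equation}

$(i)$ Take $d=2^i$. As $z_{n+1}=2^{-n_2-dn_3}$, (\ref{rent3}) yields
\[
 (8i+16H)R(n)\ge n_2+dn_3\ge\log_2\frac{\eta n}{2R(n)} .
\]
So $\liminf R(n)/\log_2n\ge1/(8i+16H)$. On the other hand, one can play
arm 3 for $\lceil d^{-1}\log_2n\rceil$ cycles, and then arm 2 or arm 1
according to whether there was a signal. This gives
$B(n)\le d^{-1}\log_2n+2$. Thus $\liminf R(n)/B(n)\ge2^i/(8i+16H)$, which
is unbounded in $i$.

$(ii)$ Take $d=\infty$ and $2^i>16HD$. One pull of arm 3 now identifies the
environment, so regret at most $1$ is attainable. The same option gives
$\sum_{k\ge m}\gamma_k\ell_k\le\gamma_m$ for every $m$. Hence
$\ell_m+\dots+\ell_{2m}\le D$, and $R(n)=O(\ln n)$. If $y_t=3$ for some
$t$, then $m=\lceil t/2\rceil$ and (\ref{rent1}), (\ref{rent2}) give
$2D\ge\eta tz_t/2\ge2^i/(8H)$, a contradiction. So arm 3 is never played,
and (\ref{rent3}) yields $8iR(n)\ge n_2\ge\log_2(\eta n/(2R(n)))$. \QED

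Theorems \ref{thSound} and \ref{thRent}$(i)$ combine as follows.

\begin{corollary}[Impossibility for monotone discounts]\label{coMain}
No monotone discount is both sound and efficient. More strongly, for a
sound monotone discount there is no constant $Q$ such that
$R(n)\le QB(n)+o(\ln n)$ in every finite bandit class.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Lower Bound for Every Finite Bandit Class}\label{secLower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The loss is not confined to specially designed classes. To show this we
split the regret into two parts. Put
\[
 \hat\ell_k:=\E[\Delta_\nu(y_k)\,|\,yx_{<k}],\qquad
 \hat s_k:=\min_y\E[\Delta_\nu(y)\,|\,yx_{<k}],\qquad
 s_k:=\E\hat s_k,\qquad e_k:=\ell_k-s_k\ge0 .
\]
An arm attaining the minimum is {\em greedy}. So $s_k$ is the cost of the
agent's ignorance, and $e_k$ is what it deliberately spends on experiments.
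The greedy arm is wrong, that is, not the best arm, with probability at
most $Ks_k$. As a minimum of martingales, $\hat s_k$ is a supermartingale.
Hence $s_k$ is nonincreasing and $ns_n\le R(n)$.

\begin{lemma}[Cost of waiting]\label{lemWait}
Consider any prior on bandits. Let either $G_k=\Gamma_k$ for all $k$, or,
if $\gamma$ is monotone, $G_k=\gamma_k$ for all $k$. Put
$\rho_k=G_k/G_{k+1}-1$. Then for all $n$
\[
 R(n)\ge\sum_{k\le n}(1+k\rho_k)\,e_k .
\]
For monotone $\gamma$ we also have
$\gamma_t\hat s_t\ge(\gamma_t-\gamma_{t+1})\hat\ell_t$ almost surely.
\end{lemma}

One may read $\rho_k$ as an interest rate. The agent buys an experiment in
cycle $k$ only when ignorance costs as much per cycle as the interest on
the price. By then it has paid this cost for $k$ cycles.

\Proof In cycle $t$ the agent could play the greedy arm, discard the
outcome, and resume $p^\xi$ one cycle late. By optimality,
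\[
 \sum_{k\ge t}\gamma_k\ell_k\le\gamma_ts_t+\sum_{k\ge t}\gamma_{k+1}\ell_k .
\]
The same comparison, conditioned on $yx_{<t}$, gives the last claim. The
agent could also keep the greedy arm forever, so
$\sum_{k\ge t}\gamma_k\ell_k\le\Gamma_ts_t$. For both choices of $G$ we
obtain
\[
 s_t\ge u_t:=G_t^{-1}\sum_{k\ge t}(G_k-G_{k+1})\,\ell_k\ge0 .
\]
From $G_tu_t-G_{t+1}u_{t+1}=(G_t-G_{t+1})\ell_t$ we get
$u_t-u_{t+1}=\rho_t(\ell_t-u_t)\ge\rho_te_t$. Hence
$s_t\ge\sum_{k\ge t}\rho_ke_k$. Insert this in
$R(n)=\sum_{t\le n}(e_t+s_t)$. \QED

It remains to show that the experiments alone cost about $B(n)$. From now
on $\M$ is a finite bandit class. We use two tools.

\paragraph{Votes:}
The {\em vote} of a run of $p^\xi_M$, $M\ge2$, is its most played arm. In
environment $\nu$ the run has regret at most $B(M)/w_\nu$. By Markov's
inequality there is a constant $K_0$ such that in every $\nu$ the vote is
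wrong with probability at most $\eps_M:=K_0M^{-1}\ln M$.

\paragraph{Simulated pulls:}
Each arm has finitely many possible laws. Estimate its law by the one
closest to the empirical distribution of its first $N$ outcomes. By
Hoeffding's inequality there is an $a>0$ such that the estimates for all
arms are exact, except with probability $K\exp(-aN)$. Once an arm has been
pulled $N$ times, a policy can {\em simulate} a further pull by sampling
from the estimate, which takes no cycle. When the estimates are exact, the
simulated outcomes can be coupled with real ones so that they coincide.

\begin{lemma}[Confirming a candidate]\label{lemConf}
Suppose that an initial phase, possibly of random length, produces a
candidate arm that is wrong with probability at most $q$. For all $M\ge2$
and $i\ge1$ there is a continuation with Bayes regret $iB(M)$ in its first
$iM$ cycles and, for every $m$, Bayes regret at most
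\[
 q\,\eps_M^i\,m+K(q+i\eps_M)\ln(m+1)
\]
in the following $m$ cycles.
\end{lemma}

\Proof Run $p_M^\xi$ afresh $i$ times. If all votes equal the candidate,
play it forever. Otherwise start {\sc ucb1}. Given $\nu$, the candidate and
the votes are independent. So a wrong arm is kept with probability at most
$q\eps_M^i$, and {\sc ucb1} is started with probability at most
$q+i\eps_M$. \QED

\begin{lemma}[Optimal regret constant]\label{lemC}
The limit $C:=\lim_{n\to\infty}B(n)/\ln n$ exists and is finite.
\end{lemma}

\Proof The function $f(n)=B(n)/\ln n$, $n\ge2$, is bounded. Let $M$ be
large, $x=\ln M$, and $x^2\le\ln n\le x^5$. Use the vote of one run of
$p_M^\xi$ as the candidate, and apply Lemma~\ref{lemConf} with $q=\eps_M$
and $i=\lceil\ln n/\ln(1/\eps_M)\rceil$. This gives
$B(n)\le(i+1)B(M)+2$. Since $\ln(1/\eps_M)=x-O(\ln x)$,
\[
 f(n)\le f(M)+Kx^{-1}\ln x .
\]
Now replace $M$ by $\lceil\exp(x^2)\rceil$ and repeat. The successive
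intervals for $\ln n$ cover $[x^2,\infty)$, and the errors add up to
$O(x^{-1}\ln x)$. So $\limsup f\le f(M)+o(1)$ as $M\to\infty$, which gives
$\limsup f\le\liminf f$. \QED

\begin{lemma}[Cost of the experiments]\label{lemExp}
Along any sequence $n\to\infty$ on which $R(n)=O(\ln n)$ we have
$\sum_{k\le n}e_k\ge(C-o(1))\ln n$.
\end{lemma}

\Proof Let $N=\lceil(2/a)\ln n\rceil$. Let $U$ be the set of cycles
$k\le n$ in which $p^\xi$ plays an arm that it has played fewer than $N$
times before. Then $|U|\le|\Y|N$. Put
$L=\E\sum_{k\in U}\Delta_\nu(y_k)$.

We build a policy for lifetime $n$. It goes through $n$ cycles of $p^\xi$,
making the pulls in $U$ and simulating all others. This run agrees with a
real run except with probability $Kn^{-2}$. So the real pulls cost at most
$L+o(1)$, and the greedy arm of cycle $n$ is wrong with probability
$q\le Ks_n+Kn^{-2}=O(n^{-1}\ln n)$. Continue as in Lemma~\ref{lemConf} with
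$i=1$ and $M=\lceil\ln^2n\rceil$. Then $q\eps_Mn$ and $(q+\eps_M)\ln n$ tend
to zero, and
\[
 B(n)\le L+B(M)+o(1)=L+O(\ln\ln n).
\]

The event $k\in U$ is determined by $yx_{<k}$, and
$\hat\ell_k\ge\hat s_k$. Hence for every $t$
\[
 \sum_{k\le n}e_k\;\ge\;\E\sum_{k\in U}(\hat\ell_k-\hat s_k)\;\ge\;
 L-t-|\Y|N\,\E\sup_{k>t}\hat s_k .
\]
The bounded nonnegative supermartingale $\hat s_k$ has means tending to
zero, so it tends to zero almost surely. Thus
$\E\sup_{k>t}\hat s_k\to0$. Take $t=\lceil\sqrt{\ln n}\,\rceil$. \QED

\begin{theorem}[Regret factor in every class]\label{thLower}
For every discount, every finite bandit class and every prior with $C>0$,
\[
 \liminf_{n\to\infty}\frac{R(n)}{B(n)}\ge1+\liminf_{k\to\infty}\frac k{h_k}.
\]
If the discount is monotone, then also
\[
 \liminf_{n\to\infty}\frac{R(n)}{B(n)}\ge1+\beta,\qquad\mbox{where}\quad
 \beta:=\liminf_{k\to\infty}k\Big(\frac{\gamma_k}{\gamma_{k+1}}-1\Big).
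\]
\end{theorem}

By the first bound, a sound monotone discount loses a constant factor in
every class with $C>0$. The number $\beta$ is the one in Raabe's
convergence test. If it is a true limit, summability forces $\beta\ge1$,
and the factor is at least $2$. The bound is $2$ for $1/(k\ln^2(k+1))$,
it is $3$ for $1/k^2$, and it is infinite for $\exp(-\sqrt k)$.

\Proof Pass to a sequence of $n$ along which $R(n)/B(n)$ tends to its lower
limit. We may assume that this limit is finite. If
$0\le\kappa<\liminf k\rho_k$, then Lemmas \ref{lemWait} and \ref{lemExp}
give
\[
 R(n)\ge(1+\kappa)\sum_{k\le n}e_k-O(1)\ge(1+\kappa)(C-o(1))\ln n .
\]
If $\liminf k\rho_k=0$, use $R(n)\ge B(n)$ instead. The choice $G=\gamma$
gives the second bound. The choice $G=\Gamma$ gives the first, since then
$\rho_k=\gamma_k/\Gamma_{k+1}\ge1/h_k$. \QED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
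\section{The Exact Factor for Two Arms}\label{secExact}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section there are two arms and all probabilities $\nu(x|y)$ are
positive. Let $\Delta_\nu$ be the gap of the inferior arm of $\nu$. A
{\em rival} of $\nu$ is a member of $\M$ in which this arm is best. Among
the rivals $\nu'$ that agree with $\nu$ on the best arm of $\nu$, let
$I_\nu>0$ be the least Kullback--Leibler divergence
$\mathrm{KL}(\nu\|\nu')$ on the inferior arm. Put $I_\nu=\infty$ if there
is no such rival. Let $C_\nu=\Delta_\nu/I_\nu$.

We recall the Lai--Robbins bound \cite{LR85}, in the form used in
\cite{GMS19}. For policies that may depend on $n$ and have Bayes regret
$n^{o(1)}$,
\begin{equation}\label{LR}
 \mbox{the regret in $\nu$ after $n$ cycles is at least }(C_\nu-o(1))\ln n .
\end{equation}
Indeed, suppose $I_\nu<\infty$. The event that the best arm of $\nu$ gets
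at least half of the pulls has probability $1-o(1)$ in $\nu$, and at most
$n^{-1+o(1)}$ in the minimizing rival. So the divergence between the two
laws of the history is at least $(1-o(1))\ln n$. By the chain rule it
equals $I_\nu$ times the expected number of inferior pulls.

\begin{theorem}[Exact regret for two arms]\label{thExact}
Let $\gamma$ be a monotone discount with
$k(\gamma_k/\gamma_{k+1}-1)\to\beta<\infty$. In every finite bandit class
with two arms and positive outcome probabilities, and for every prior,
$C=\sum_\nu w_\nu C_\nu$ and
\[
 \lim_{n\to\infty}R(n)/\ln n=(1+\beta)\,C .
\]
\end{theorem}

The idea is to reverse Lemma~\ref{lemWait} by deleting a cycle instead of
inserting one.

\Proof Put $C'=\sum_\nu w_\nu C_\nu$. By (\ref{LR}), $C\ge C'$. In view of
Theorem~\ref{thLower}, it suffices to prove
$R(n)\le((1+\beta)C'+o(1))\ln n$.

{\em A crude bound.} We have $\beta\ge1$. So for large $k$,
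\[
 \gamma_k/k\le K(\gamma_k-\gamma_{k+1}),\qquad
 \gamma_k\le K\gamma_{2k},\qquad 1/\gamma_k\le Kk^{\beta+1}.
\]
Compare $p^\xi$ with a switch to {\sc ucb1} in cycle $t\ge2$. By
(\ref{abel}),
\begin{equation}\label{crude}
 \sum_{k\ge t}\gamma_k\ell_k\le K\sum_{k\ge t}(\gamma_k-\gamma_{k+1})\ln k
 \le K\Big(\gamma_t\ln t+\sum_{k>t}\frac{\gamma_k}k\Big)\le K\gamma_t\ln t .
\end{equation}
Summing over dyadic blocks gives $R(n)=O(\ln^2n)$.

{\em Fresh cycles.} Let $N_t=\lceil a^{-1}(\beta+3)\ln(t+1)\rceil$. Call
cycle $t$ {\em fresh} if $y_t$ has been played fewer than $N_t$ times
before. Put $\ell'_t=\E[\Delta_\nu(y_t)\,1\{t\mbox{ is fresh}\}]$. We claim
that
\begin{equation}\label{fresh}
 \sum_{t\le n}\ell'_t\le(C'+o(1))\ln n .
\end{equation}
Fix $\nu$, and let $Z_t^{\nu'}$ be the log-likelihood ratio of $\nu$ to
$\nu'$ on $yx_{<t}$. Suppose that $t$ is large and $y_t$ is the inferior
arm of $\nu$. The last claim of Lemma~\ref{lemWait} gives
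\[
 w_t^\nu\Delta_\nu\le\hat\ell_t\le Kt\,\hat s_t\le
 Kt\sum_{\nu'\ \mathrm{rival\ of}\ \nu}w_t^{\nu'} .
\]
Therefore
\begin{equation}\label{odds}
 Z_t^{\nu'}\le\ln t+K\quad\mbox{for some rival $\nu'$.}
\end{equation}
Let $n_t^+,n_t^-$ count the pulls of the best and the inferior arm before
cycle $t$. Let $I^+_{\nu'},I^-_{\nu'}$ be the divergences
$\mathrm{KL}(\nu\|\nu')$ on these arms. An arm with divergence zero
contributes nothing to $Z_t^{\nu'}$. So for $\eps\in(0,1)$ the strong law
of large numbers gives a $\nu$-almost surely finite $W$ with
\[
 Z_t^{\nu'}\ge(1-\eps)(n_t^+I_{\nu'}^++n_t^-I_{\nu'}^-)-W
 \qquad\mbox{for all $t$ and all rivals $\nu'$.}
\]
Let $t_0=\lceil\ln^2n\rceil$. Since $R(t_0)=o(t_0)$, with $\nu$-probability
$1-o(1)$ we have $n^+_{t_0}\ge t_0/2$ and $W\le\eps\ln n$. Consider this
event, a large $n$, and an inferior pull in a cycle $t\in[t_0,n]$. The
rival in (\ref{odds}) must then have $I^+_{\nu'}=0$. Hence $I_\nu<\infty$
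and
\[
 n_t^-\le\frac{(1+\eps)\ln n+K}{(1-\eps)I_\nu}.
\]
Before cycle $t_0$ there are at most $N_{t_0}=o(\ln n)$ fresh inferior
pulls. Up to cycle $n$ there are never more than $N_n=O(\ln n)$. As $\eps$
is arbitrary, their expected number is at most $(1/I_\nu+o(1))\ln n$. This
proves (\ref{fresh}).

{\em Deleting a cycle.} Fix $t$ and modify $p^\xi$ as follows. If cycle $t$
is not fresh, simulate its pull from the first $N_t$ outcomes of that arm,
and continue $p^\xi$ one cycle early. The simulation fails with
probability at most $Kt^{-\beta-3}$. By optimality,
\[
 \gamma_t(\ell_t-\ell'_t)\le\sum_{k>t}(\gamma_{k-1}-\gamma_k)\ell_k
 +K\Gamma_1t^{-\beta-3}.
\]
That is, $\ell_t\le f_t+v_t$, where
\[
 f_t:=\ell'_t+Kt^{-2},\qquad
 v_t:=\gamma_t^{-1}\sum_{k>t}(\gamma_{k-1}-\gamma_k)\ell_k .
\]
By (\ref{crude}), $v_t=O(t^{-1}\ln t)\to0$. Put
$\beta_t=t(1-\gamma_t/\gamma_{t-1})\ge0$, so that $\beta_t\to\beta$. Then
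\[
 v_{t-1}-v_t=\frac{\beta_t}t(\ell_t-v_t)\le\frac{\beta_t}tf_t ,
\]
and $v_t\le\sum_{k>t}\beta_kf_k/k$. With $F(n)=\sum_{k\le n}f_k$ it follows
that
\[
 R(n)\le F(n)+\sum_{k\ge2}\beta_k\min\{1,n/k\}f_k .
\]
By (\ref{fresh}), $F(n)\le(C'+o(1))\ln n$, and so
\[
 \sum_{k\ge1}\min\{1,n/k\}f_k=\sum_{k\ge n}\frac n{k(k+1)}F(k)
 \le(C'+o(1))\ln n .
\]
Since $\beta_k\to\beta$, the required bound follows. \QED

\paragraph{The prior does not wash out:}
Take Bernoulli arms with means $(\frac12,\frac34)$ in $\mu$ and
$(\frac12,\frac14)$ in $\nu$. Then $C_\mu=0$ and $C_\nu=1/(2\ln3)$. In
$\nu$, the log-likelihood ratio moves only when arm 2 is pulled. By
(\ref{odds}), these pulls cease until cycle $n$ once it exceeds
$\ln n+K$. Wald's identity gives $R_\nu(n)\le C_\nu\ln n+K$. Together with
(\ref{LR}) and Theorem~\ref{thExact} we obtain
\[
 R_\nu(n)\sim\frac{\ln n}{2\ln3},\qquad
 R_\mu(n)\sim\beta\,\frac{w_\nu}{w_\mu}\cdot\frac{\ln n}{2\ln3}.
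\]
In contrast, (\ref{LR}) and $C=w_\nu C_\nu$ show that $p_n^\xi$ has the same
leading term in $\nu$ and regret $o(\ln n)$ in $\mu$. So the inverse prior
weight, which appears in the bounds of \cite{Hut02}, enters the true
leading term of the discounted policy.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Sound and Efficient Discount}\label{secDips}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $j\ge5$ put
\[
 T_j=2^{j^2},\qquad Q_j=j\,4^j,\qquad M_j=j^3Q_j,\qquad L_j=M_j+2j^2 .
\]
Then $L_j\le T_j$ and $L_j/T_j\to0$. The $j$th {\em dip} consists of the
cycles $k=T_j+i$ with $0\le i<L_j$. Define
\begin{equation}\label{dips}
 \gamma_k=
 \begin{cases}
 k^{-2}\,Q_j^{-\min\{1,\;i/j^2,\;(L_j-i)/j^2\}}
   &\mbox{if $k=T_j+i$ lies in the $j$th dip,}\\
 k^{-2}&\mbox{otherwise.}
 \end{cases}
\end{equation}
Relative to $k^{-2}$, the weight falls by the factor $Q_j$ within $j^2$
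cycles, stays low for $M_j$ cycles, and recovers. The sequence is summable,
and $\gamma_{k+1}/\gamma_k\to1$ because $Q_j^{1/j^2}\to1$.

\begin{theorem}[Sparse dips give both properties]\label{thDips}
The discount (\ref{dips}) is sound and efficient.
\end{theorem}

The discount depends on neither the class nor the prior. In particular,
the constant $C$ is attainable without knowledge of the lifetime, so the
comparison with $B(n)$ in the lower bounds is fair.

\Proof {\em Soundness.} We have
\[
 \sum_{t\ge k}|\gamma_t-t^{-2}|\le\sum_{j:\,2T_j>k}L_j/T_j^2=o(1/k).
\]
So Lemma~\ref{lemSound} applies, with $t^{-2}$ as the monotone discount.

{\em Efficiency.} Fix a finite bandit class and a large $j$, and write
$T,Q,M$ for $T_j,Q_j,M_j$. Note that $T_{j+1}/T=2\cdot4^j$.

First compare $p^\xi$ with a switch to {\sc ucb1} in cycle $T/2$. Since
$\gamma_k\le k^{-2}$, summation by parts gives
$\sum_{k\ge T/2}\gamma_k\ell_k\le KT^{-2}\ln T$. The cycles in $[T/2,T)$ lie
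in no dip and have $\ell_k\ge s_T$. Hence
\[
 s_T\le Kj^2/T .
\]

Next consider the following continuation from cycle $T$. Play the greedy
arm of cycle $T$ for $j^2$ cycles. Then use it as the candidate in
Lemma~\ref{lemConf}, with $i=1$ and $q\le Kj^2/T$. The run of $p_M^\xi$
falls in the bottom of the dip, where $\gamma_k\le1/(QT^2)$. For the later
cycles use $\gamma_k\le k^{-2}$ and sum by parts. The discounted regret of
this continuation is at most
\[
 T^{-2}\Big[\,j^2s_T+B(M)/Q+Kq\eps_MT+K(q+\eps_M)\ln T\,\Big].
\]
Since $\eps_M\le K/(j^2Q)$ and $j^4Q\le KT$, all terms in the bracket
except $B(M)/Q$ are $O(1/Q)$. By optimality,
\begin{equation}\label{epoch}
 \sum_{k\ge T}\gamma_k\ell_k\le\frac{B(M)+K}{QT^2}.
\end{equation}

We draw two conclusions from (\ref{epoch}). On $[T,4T)$ we have
$\gamma_k\ge(1-o(1))/(QT^2)$, so
\begin{equation}\label{early}
 \sum_{T\le k<4T}\ell_k\le(1+o(1))(B(M)+K).
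\end{equation}
On $[2T,4T)$ we have $\gamma_k\ge(4T)^{-2}$ and $\ell_k\ge s_{4T}$. As
$B(M)\le Kj$, this gives
\[
 s_{4T}\le\frac{Kj}{QT}\le\frac K{T_{j+1}} .
\]
Now let $t$ be a power of two with $4T\le t\le T_{j+1}/2$. Keeping the
greedy arm forever shows that
$\sum_{k\ge t}\gamma_k\ell_k\le\Gamma_ts_t\le2s_t/t$. The block $[t,2t)$
meets no dip, so its regret is at most $8ts_t\le Kt/T_{j+1}$. Adding the
blocks, the regret on $[4T,T_{j+1})$ is at most $K$.

Finally, $\ln M_j\sim\ln(T_{j+1}/T_j)$. By (\ref{early}) and
Lemma~\ref{lemC},
\[
 \sum_{T_j\le k<T_{j+1}}\ell_k\le(C+o(1))\ln(T_{j+1}/T_j).
\]
Sum over $j$ and use $\ln T_{j+1}\sim\ln T_j$ to get
$R(n)\le(C+o(1))\ln n$. Since $R(n)\ge B(n)$, the discount is
efficient. \QED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

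\paragraph{Summary:}
The guarantee of \cite{Hut02} for the discounted Bayes policy can be
strengthened in two directions at once. One discount gives the optimal
realized average reward in all countable classes of ergodic {\sc mdp}s, and
the optimal logarithmic regret constant in all finite bandit classes. No
monotone discount does this, even up to a constant factor in the regret.
The usual choice $1/k^2$ is sound, but it pays at least three times the
optimal regret whenever that regret is of order $\ln n$.

\paragraph{Outlook:}
Our soundness results give convergence in probability. We do not know
whether $1/k^2$ gives almost sure convergence in every countable class of
ergodic {\sc mdp}s. Our efficiency results are limited to finite bandit
classes. In an {\sc mdp} one would have to insert and delete whole
excursions instead of single cycles. The proof of Lemma~\ref{lemWait} also
applies to continuous priors on bandits, so a version of
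Lemma~\ref{lemExp} for such priors would extend the lower bound $1+\beta$
to their Bayes regret.

\end{document}
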